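# Merging of Posteriors in Bayesian Density Deconvolution with Small Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density of smoothness $\eta$ can be deconvolved at the error-free rate once the scale $\sigma$ of the measurement errors falls to about $n^{-1/(2\eta+1)}$. We ask how small $\sigma$ must be for the posterior itself to be recovered. That is, when is the deconvolution posterior close in total variation to the posterior that the unobserved exact measurements would have produced? For a Dirichlet process mixture of Normals and $\eta>1$, the threshold is $n^{-3/(4\eta+2)}$, up to logarithmic factors. Below it the two posteriors merge. Above it they become mutually singular, provided the true density is no smoother than $\eta$. No other prior with nearly minimax rates tolerates more noise. More precisely, for $\sigma$ between the threshold and $n^{-1/(2\eta+2)}$, the best convergence rate compatible with merging is $(\sigma^2/n)^{\eta/(2\eta+4)}$, over all Bayesian and non-Bayesian procedures.

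**Some Key Words**: Density deconvolution, Dirichlet process mixture models, Measurement errors, Merging of posteriors, Total variation.

**Short Title**: Merging of Posteriors in Density Deconvolution

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with unknown density $f_0$, and suppose that we record only
$$W_i=X_i+\sigma U_i,\qquad i=1,\dots,n. \tag{1}$$
The $U_i$ are independent of each other and of the $X_i$. Their density $\psi$ and the scale $\sigma=\sigma_n>0$ are known. Write $\psi_\sigma$ for the density of $\sigma U_i$, and $f_W=f\star\psi_\sigma$. A prior $\Pi$ on the density $f$ leads to two posteriors,
$$d\Pi_W(f)\propto\prod_{i=1}^n f_W(W_i)\,d\Pi(f),\qquad d\Pi_X(f)\propto\prod_{i=1}^n f(X_i)\,d\Pi(f).$$
The statistician can compute the first, and would have reported the second had the same $n$ units been measured exactly. The subject of this article is
$$\Delta_n=E_{f_0}\|\Pi_W-\Pi_X\|_{TV}. \tag{2}$$
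If $\Delta_n\to0$, draws from the two posteriors can be coupled so that they coincide with probability tending to one. Every credible set then has asymptotically the same credibility under both. Every contraction theorem for $\Pi_X$, in any norm, also holds for $\Pi_W$.

For fixed $\sigma$ and supersmooth errors, a density of smoothness $\eta$ can be estimated only at a logarithmic rate (Carroll and Hall, 1988; Fan, 1991). Fan (1992) showed that kernel estimators regain the error-free rate $n^{-\eta/(2\eta+1)}$ when $\sigma=O(n^{-1/(2\eta+1)})$. Delaigle (2008) and Gugushvili and van Es (2008) developed the small-error theory of these estimators further.

Sarkar, et al. (2013) studied Dirichlet process mixture models (DPMM) in this problem. Their Theorem 3 gives an accelerated contraction rate, the error-free rate up to a logarithm, when $\sigma$ equals $n^{-1/(2\eta+1)}$ times a logarithmic factor. That theorem prompted our question. Later work on Bayesian deconvolution, such as Donnet, et al. (2018) and Rousseau and Scricciolo (2024), obtains contraction rates for a fixed error law. Such results bound the distance from a posterior draw to the truth and do not determine (2). We know of no earlier result on (2) for a DPMM.

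We show that for a DPMM the limit of $\Delta_n$ changes from 0 to 1 at $\sigma=n^{-3/(4\eta+2)}$, up to logarithmic factors. At the noise level of the accelerated rate, the two posteriors are therefore asymptotically singular. We also show that above the threshold, any procedure whose output is unaffected by the errors must converge more slowly than the minimax rate, and we find the order of this loss.

Merging has mostly been studied for two priors and one data set (Blackwell and Dubins, 1962; Petrone, et al., 2014). Here there is one prior and two coupled data sets. The coupling also separates (2) from the Le Cam distance between experiments (see Ray and Schmidt-Hieber, 2018), which depends only on the marginal laws of the two samples. Our upper bound works through the conditional law of $X$ given $W$, as does the insufficiency of Le Cam (1974).

Our lower bound for arbitrary procedures is related to the limits on replicable mean estimation in Bun, et al. (2023) and Hopkins, et al. (2024), where outputs must agree on two independent samples. It borrows the idea of correlating an output with the score from Dwork, et al. (2015) and Cai, et al. (2023). Our two samples are nearly identical, so we correlate the output with the measurement errors themselves.

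After fixing notation in Section 2, we state the threshold for the DPMM in Section 3. Section 4 gives criteria for merging and for singularity under a general prior. The estimates needed to apply them occupy Section 5 and are combined in Section 6. Section 7 treats arbitrary procedures, and Section 8 lists open questions. The criteria of Section 4 are proved in the Appendix.

## 2 Notations

Throughout, $\eta>1$, $r$ is the largest integer strictly less than $\eta$, and
$$K=K_n=n^{1/(2\eta+1)}.$$
The threshold is thus $K^{-3/2}$. The Hölder space $C^\eta$ consists of the functions with finite norm
$$\|u\|_{C^\eta}=\max_{k\le r}\|u^{(k)}\|_\infty+\sup_{x\ne y}\frac{|u^{(r)}(x)-u^{(r)}(y)|}{|x-y|^{\eta-r}}.$$
The $\mathrm{Normal}(0,h^2)$ density is $\varphi_h$, with $\varphi=\varphi_1$. The Fourier transform is $\widehat u(t)=\int e^{itx}u(x)dx$. We put $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$ and $\|P-Q\|_{TV}=\sup_B|P(B)-Q(B)|$. The minimum $P\wedge Q$ of two probability measures has total mass $1-\|P-Q\|_{TV}$.

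We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le(\log n)^Cb$, for all large $n$. The constant $C$ may change from line to line but never depends on $n$ or $\sigma$. The relation $a\simeq b$ means $a\lesssim b\lesssim a$. Probability statements about posterior draws refer to the joint law of the data and the draws, and "w.h.p." means with probability tending to one.

## 3 Main Results

The DPMM prior $\Pi$ is the law of $f=F\star\varphi_h$. Here $F$ is a Dirichlet process with precision $\alpha>0$ and a Normal base distribution $P_{0\mu}$. The bandwidth $h$ is independent of $F$ and has an inverse-gamma distribution. This is one of the priors covered by Conditions 1 of Sarkar, et al. (2013), and it does not depend on $\eta$, $n$ or $\sigma$.

In the following conditions $c_1,\dots,c_5$ and $\rho$ are positive constants.

**Conditions 1.** The density $\psi$ is continuous, and $\Pr(|U_1|>t)\le c_1\exp(-c_2t^{c_3})$ for $t>0$.

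**Conditions 2.** For all $x$, $0<f_0(x)\le c_1\exp(-c_2|x|^{c_3})$. There is a function $\Lambda\ge1$ with $\int\Lambda^{2\eta+\rho}f_0<\infty$ such that $|f_0^{(k)}|\le\Lambda^kf_0$ for $k\le r$, and
$$|f_0^{(r)}(x+y)-f_0^{(r)}(x)|\le\Lambda(x)^\eta f_0(x)\,e^{c_4y^2}|y|^{\eta-r}\quad\text{for all }x,y.$$

**Conditions 3.** $f_0\in C^\eta$, and $\int_{|t|>T}|\widehat f_0(t)|^2dt\ge T^{-2\eta}(\log T)^{-c_5}$ for all large $T$.

Conditions 1 cover Normal errors and all other supersmooth errors with exponentially decaying tails. They also cover Laplace errors.

Conditions 2 are those of Shen, et al. (2013) for error-free density estimation. They hold for $f_0\propto\varphi v$ whenever $v\in C^\eta$ and $\inf v>0$, with $\Lambda(x)=Ce^{\delta x^2}$ for a small $\delta$.

Conditions 3 say that $f_0$ is no smoother than $\eta$. A lower bound needs some such assumption, since part (a) below allows more noise for a smoother truth. The choice $v(x)=1+\sum_{j\ge1}j^{-2}2^{-j\eta}\cos(2^jx)$ satisfies Conditions 2 and 3.

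**Theorem 1.** *Let $\Pi$ be the DPMM prior, and assume Conditions 1 and 2.*

*(a) There is a constant $A$ such that $\Delta_n\to0$ whenever $\sigma\le n^{-3/(4\eta+2)}(\log n)^{-A}$.*

*(b) If Conditions 3 also hold, there is a constant $A$ such that $\Delta_n\to1$ whenever $\sigma\to0$ and $\sigma\ge n^{-3/(4\eta+2)}(\log n)^{A}$.*

When $\eta>5/2$, part (a) allows $n^{1/4}\sigma\to\infty$. The sample variance alone then distinguishes $W_1,\dots,W_n$ from a sample from $f_0$, and yet the deconvolution posterior reproduces the error-free one.

The exponent has a simple heuristic explanation. The posterior resolves about $K$ local features, each of width $1/K$. After their systematic effect is removed, the errors move each feature by about $\sigma K$ posterior standard deviations. The total squared displacement is $\sigma^2K^3$. The proof does not use any Normal approximation to the posterior.

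## 4 Sufficient Conditions for Merging and for Singularity

In this section $\Pi$ is any prior on positive densities, and $f_0>0$. Define
$$p_f(x\mid w)=\frac{f(x)\psi_\sigma(w-x)}{f_W(w)},\qquad H_f(w)=d_H\{p_f(\cdot\mid w),p_{f_0}(\cdot\mid w)\},$$
and let $D_W=\int\prod_i(f_W/f_{0W})(W_i)\,d\Pi(f)$.

**Theorem 2.** *(a) Suppose that $n\epsilon_n^2\to\infty$, $nb_n^2\epsilon_n^2\to0$ and $D_W\ge e^{-n\epsilon_n^2}$ w.h.p. Suppose also that, for a draw $f$ from $\Pi_W$,*
$$n\int f_W\,(H_f^2\wedge b_n^2)\to0\quad\text{and}\quad\sum_{i=1}^n\{H_f^2(W_i)-b_n^2\}_+\to0 \tag{3}$$
*in probability. Then $\Delta_n\to0$.*

*(b) Let $\mathcal Q_n$ be sets with $E_{f_0}\Pi_X(\mathcal Q_n)\to1$. Let $(\Xi,f,\tilde f)$ be generated from $W_{1:n}$ and independent randomness, so that $f\sim\Pi_W$ and $f,\tilde f$ are independent and identically distributed given $(W_{1:n},\Xi)$. Put $\ell=\log(f/\tilde f)$ and*
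$$S=\sum_{i=1}^n\iint\{1\wedge|\ell(x)-\ell(y)|\}^2\,p_{f_0}(x\mid W_i)\,p_{f_0}(y\mid W_i)\,dx\,dy. \tag{4}$$
*If $\Pr(f\in\mathcal Q_n,\ \tilde f\in\mathcal Q_n,\ S\le M)\to0$ for every $M$, then $\Delta_n\to1$.*

The auxiliary variable $\Xi$ in part (b) lets us hold most of a posterior draw fixed and redraw only a conjugate block.

## 5 Auxiliary Results

In Sections 5 and 6, $\Pi$ is the DPMM prior, Conditions 1 and 2 hold, and $\sigma\le1$. We write $g=\sqrt f$ and $g_0=\sqrt{f_0}$.

### 5.1 Contraction for the Observed Density

**Lemma 1.** *There is a sequence with $K^{-\eta}\le\epsilon_n\lessapprox K^{-\eta}$ such that, for every sequence $\sigma\le1$, w.h.p. $D_W\ge e^{-n\epsilon_n^2}$ and a draw from $\Pi_W$ satisfies*
$$d_H(f_W,f_{0W})\le\epsilon_n,\qquad 1/h\lessapprox K,\qquad h\lesssim1. \tag{5}$$
*A draw from $\Pi_X$ satisfies $d_H(f,f_0)\le\epsilon_n$ w.h.p.*

**Proof.** Theorems 4 and 5 of Shen, et al. (2013) provide sequences $K^{-\eta}\le\epsilon_{1n}\le\epsilon_{2n}\lessapprox K^{-\eta}$, a constant $C$ and sets $\mathcal P_n$ such that
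$$\Pi\Big\{\int f_0\log\frac{f_0}f\le\epsilon_{1n}^2,\ \int f_0\Big(\log\frac{f_0}f\Big)^2\le\epsilon_{1n}^2\Big\}\ge e^{-Cn\epsilon_{1n}^2},$$
$$\Pi(\mathcal P_n^c)\lesssim e^{-(C+4)n\epsilon_{1n}^2},\qquad\log N(\epsilon_{2n},\mathcal P_n,d_H)\lesssim n\epsilon_{2n}^2,$$
where $N$ denotes the covering number.

Let $D_X=\int\prod_i(f/f_0)(X_i)\,d\Pi(f)$. By Lemma 8.1 of Ghosal, et al. (2000), $D_X\ge e^{-(C+2)n\epsilon_{1n}^2}$ w.h.p. Since $D_W=E_{f_0}(D_X\mid W_{1:n})$, half of this bound holds for $D_W$ w.h.p.

Convolution does not increase $d_H$, so the entropy bound also holds for $\{f_W:f\in\mathcal P_n\}$. The tests in the proof of Theorem 2.1 of Ghosal, et al. (2000) are non-asymptotic. That proof therefore gives both Hellinger statements, with $\epsilon_n$ a large multiple of $\epsilon_{2n}$.

The bound on $D_W$ implies that sets of prior mass at most $e^{-2n\epsilon_n^2}$ have vanishing posterior mass. As $1/h$ has a gamma prior, $1/h\lesssim n\epsilon_n^2\lessapprox K$ w.h.p. Finally, $f_W\le1/h$ and the densities $f_{0W}$ are tight, so the Hellinger bound forces $h\lesssim1$. ∎

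### 5.2 Regularity of Square Roots

**Lemma 2.** *If $|y|\le1/\Lambda(x)$, then $|f_0(x+y)/f_0(x)-1|\lesssim\Lambda(x)|y|$. Moreover, $\int_{|t|>T}t^2|\widehat g_0|^2\lesssim T^{2-2\eta}$ for $T\ge1$.*

**Proof.** Put $z=\Lambda(x)y$. For $|z|\le1$, Taylor's theorem gives
$$f_0(x+y)/f_0(x)=1+\sum_{k=1}^ra_kz^k+O(|z|^\eta),\qquad|a_k|\le1.$$
This proves the first claim. It also shows that, for $|z|$ below a small constant $c$, the ratio $g_0(x+y)/g_0(x)$ is a polynomial of degree at most $r$ in $y$, plus $O(|z|^\eta)$.

Consider the difference of order $r+1$ of $g_0$ at the nodes $x_k=x+ky$, $0\le k\le r+1$. Its absolute value is at most a constant times $\sum_kg_0(x_k)\{\Lambda(x_k)|y|\}^\eta$. If some node has $(r+1)\Lambda(x_k)|y|\le c$, this follows by expanding about that node. Otherwise it follows from the triangle inequality.

By Plancherel's identity, $\int|1-e^{ity}|^{2r+2}|\widehat g_0(t)|^2dt\lesssim|y|^{2\eta}$. Averaging over $y\in[0,1/T]$ gives $\int_{|t|>T}|\widehat g_0|^2\lesssim T^{-2\eta}$. Since $\eta>1$, summation over dyadic blocks gives the second claim. ∎

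The next lemma is a complex-variable form of a familiar bound on the score of a Normal mixture (Jiang and Zhang, 2009).

**Lemma 3.** *Let $f=F\star\varphi_h$ for any probability measure $F$. There is a function $\Lambda_f\le h^{-1}[1+\log\{1/(hf)\}]^{1/2}$ such that*
$$|f(x+z)/f(x)-1|\le C\Lambda_f(x)|z|\quad\text{for complex }|z|\le1/\Lambda_f(x), \tag{6}$$
*with $C$ absolute. If $hT\ge(\log n)^2$, then $\int_{|t|>T}t^2|\widehat g|^2\lesssim T^2/n^2$.*

**Proof.** Let $E_x$ denote expectation when $\mu$ has law $\varphi_h(x-\mu)dF(\mu)/f(x)$. Put $Y=(\mu-x)/h$, and define $h^2\Lambda_f(x)^2=1+\log E_xe^{Y^2/4}$. Direct calculation gives
$$f(x)E_xe^{Y^2/4}\le1/h,\qquad\int f(x)E_xe^{Y^2/4}dx=\sqrt2. \tag{7}$$
The first relation is the stated bound on $\Lambda_f$.

By Jensen's inequality, $Y_1=Y/\{h\Lambda_f(x)\}$ satisfies $E_xe^{Y_1^2/4}\le e$. Hence $|E_xe^{vY_1}-1|\lesssim|v|$ for complex $|v|\le1$. Now (6) follows from $\Lambda_f\ge1/h$ and the identity
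$$f(x+z)/f(x)=e^{-z^2/(2h^2)}E_xe^{zY/h}.$$

By (6), $g$ is analytic and bounded by $2g(x)$ on a disc of radius $c/\Lambda_f(x)$ about $x$. Cauchy's estimate gives $|g^{(k)}|\le2\,k!\,(\Lambda_f/c)^kg$. By (7), $\int f(h\Lambda_f)^{2k}\le e\sqrt2\,k!$. Therefore $\|g^{(k)}\|_2\le(Ck^{3/2}/h)^k$, and
$$\int_{|t|>T}t^2|\widehat g|^2\le2\pi T^2\{Ck^{3/2}/(hT)\}^{2k}.$$
Take $k=\lceil\log n\rceil$. ∎

### 5.3 Bounds for the Conditional Densities

Let $\|\cdot\|_w$ be the norm of $L_2\{\psi_\sigma(w-x)dx\}$. Then $\|1\|_w=1$, $\|g\|_w^2=f_W(w)$ and $\int\|u\|_w^2\,dw=\|u\|_2^2$. In this notation
$$H_f(w)=\Big\|\frac g{\|g\|_w}-\frac{g_0}{\|g_0\|_w}\Big\|_w\le d_f(w)+d_{f_0}(w),\qquad d_f(w):=\Big\|\frac g{\|g\|_w}-1\Big\|_w\le\sqrt2.$$

**Lemma 4.** *Let $b=(\log n)^{C_0}(\sigma K+1/n)$, where $C_0$ is a sufficiently large constant, and let $G=\{w:d_{f_0}(w)\le b\}$. Then*
$$\Pr(W_1\notin G)\lesssim K^{-2\eta},\qquad nE\{d_{f_0}^2(W_1)1(W_1\notin G)\}\lessapprox\sigma^2K^3+1/n. \tag{8}$$
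*A draw $f$ from $\Pi_W$ satisfies $\max_id_f(W_i)\le b$ w.h.p.*

**Proof.** Choose $\log n\le\lambda_0\lessapprox1$ with $\Pr(|X_1|\vee|U_1|>\lambda_0)\le n^{-2}$, and put $\delta_n=\exp(-\lambda_0^3)$. Then choose $\lambda\lessapprox1$ with $\Pr(|U_1|>\lambda)\le\delta_n/n^3$.

We first record a deterministic bound. Let $f\le n$ be a density, and let $x$ satisfy $|x-w|\le\sigma\lambda$ and $f(x)\ge\delta_n/2$. Suppose that $|f(x+y)/f(x)-1|\lesssim B|y|$ for $|y|\le1/B$. Then
$$d_f(w)\lesssim\sigma\lambda B+1/n. \tag{9}$$
This is trivial if $2\sigma\lambda B>1$. Otherwise use $d_f(w)\le2\|g/g(x)-1\|_w$. Points within $\sigma\lambda$ of $w$ contribute $O\{(\sigma\lambda B)^2\}$ to the square of this norm. The remaining points contribute at most $(2n/\delta_n+1)\delta_n/n^3$.

The event $\{|U_1|\le\lambda,\ f_0(X_1)\ge\delta_n\}$ has probability $1-O(n^{-2})$. On it, Lemma 2 and (9) give $d_{f_0}(W_1)\lesssim\sigma\lambda\Lambda(X_1)+1/n$, so $W_1\notin G$ forces $\Lambda(X_1)>K$. We have $\Pr\{\Lambda(X_1)>K\}\lesssim K^{-2\eta}$ and
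$$nE[\Lambda^2(X_1)1\{\Lambda(X_1)>K\}]\lesssim nK^{2-2\eta}=K^3.$$
This proves (8).

For the last claim, fix $i$ and condition on $h$. The posterior given all the data is obtained by weighting the posterior given the other observations $W_{-i}$ with $f_W(W_i)$. Hence
$$\Pi_W\{f_W(W_i)<\delta_n\mid h\}\le\delta_n\Big/\int f_W(W_i)\,d\Pi(f\mid h,W_{-i}).$$
By conjugacy, the mean of $F$ given $(h,W_{-i})$ dominates $\alpha P_{0\mu}/(\alpha+n)$. For $h\lesssim1$ and $|W_i|\le2\lambda_0$, the denominator is therefore at least
$$\frac\alpha{\alpha+n}(P_{0\mu}\star\varphi_h\star\psi_\sigma)(W_i)\ge\exp(-C\lambda_0^2).$$
A union bound and (5) show that $\min_if_W(W_i)\ge\delta_n$ w.h.p.

Since also $f\le1/h\le n$ w.h.p., each $W_i$ is then within $\sigma\lambda$ of a point $x$ with $f(x)\ge\delta_n/2$. At that point $\Lambda_f(x)\lessapprox K$, by Lemma 3 and (5). Apply (9). ∎

**Lemma 5.** *If $C_0$ is sufficiently large and $b\to0$, then $\int f_W(H_f^2\wedge4b^2)\lesssim b^2\epsilon_n^2$, uniformly over mixtures $f$ satisfying (5).*

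**Proof.** Put $u=g-g_0$. Choose $K\le T\lessapprox K$ such that $hT\ge(\log n)^2$ for all $h$ allowed by (5). Splitting the Fourier integral at $|t|=T$ and applying Lemmas 2 and 3 gives
$$\|u'\|_2\lesssim T(\|u\|_2+\epsilon_n). \tag{10}$$

The angle $\vartheta$ between $g$ and $g_0$ in the norm $\|\cdot\|_w$ is at most $\pi/2$. Thus $H_f^2(w)=2(1-\cos\vartheta)\le2\sin^2\vartheta$, and so
$$f_W(w)H_f^2(w)\le2\inf_c\|g-cg_0\|_w^2\le4\|u-u(w)\|_w^2+4u(w)^2d_{f_0}^2(w).$$
For the last step take $c=1+u(w)/\|g_0\|_w$. Also
$$\int\|u-u(w)\|_w^2\,dw=E\|u(\cdot-\sigma U_1)-u\|_2^2\le\sigma^2E(U_1^2)\|u'\|_2^2.$$
Take $C_0$ so large that $\sigma T\le b$. Then (10) yields
$$I:=\int_Gf_WH_f^2\lesssim b^2(\|u\|_2^2+\epsilon_n^2). \tag{11}$$

To bound $\|u\|_2$, use $\|u\|_w\le|\sqrt{f_W}-\sqrt{f_{0W}}|+\sqrt{f_W}\,H_f$ on $G$, and $\|u\|_w^2\le f_W+f_{0W}$ off $G$. By (5) and (8), $\int_{G^c}(f_W+f_{0W})\lesssim\epsilon_n^2$. Hence $\|u\|_2^2\lesssim\epsilon_n^2+I$.

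Since $b\to0$, substitution in (11) gives $I\lesssim b^2\epsilon_n^2$. The contribution of $G^c$ is at most $4b^2\int_{G^c}f_W\lesssim b^2\epsilon_n^2$. ∎

### 5.4 The Spread of the Posterior

Assume Conditions 3 in this subsection. Let $\mathcal Q_n$ be the set of mixtures $f=F\star\varphi_h$ with $\|f-f_0\|_1\le2\epsilon_n$. By Lemma 1, $E_{f_0}\Pi_X(\mathcal Q_n)\to1$.

**Lemma 6.** *There is an integer $J=J_n$ with $K\lessapprox J\le K$ such that $h\le1/(J\log n)$ on $\mathcal Q_n$.*

**Proof.** Take $T=K(\log n)^{-C}$, with $C$ so large that $T^{-\eta}(\log T)^{-c_5}\ge\epsilon_n\log n$. Let $m$ be a smooth even function with values in $[0,1]$ that vanishes on $[-1/2,1/2]$ and equals one outside $[-1,1]$. Define $\chi$ by $\widehat\chi(t)=m(t/T)\widehat f_0(t)$.

Then $\chi$ is the error in smoothing $f_0$ with a kernel of infinite order and bandwidth $1/T$, so $\|\chi\|_\infty\lesssim T^{-\eta}$. Conditions 3 give $\int\chi f_0\gtrsim T^{-2\eta}(\log T)^{-c_5}$.

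If $hT\ge\log n$, then $|\int\chi f|\le\int_{|t|>T/2}e^{-h^2t^2/2}dt\le n^{-2}$. It follows that $\|f-f_0\|_1\gtrsim\epsilon_n\log n$, so $f\notin\mathcal Q_n$. Take $J=\lfloor T/(\log n)^2\rfloor$. ∎

Let $B_j=[(j-1)/J,j/J)$ for $1\le j\le J$, and let $B_0$ be the rest of the line. Write $F=\sum_{j=0}^Jp_jF_j$, where $p_j=F(B_j)$ and $F_j$ is the normalized restriction of $F$ to $B_j$.

Draw $F$, $h$ and the latent component means $\mu_1,\dots,\mu_n$ from their joint posterior given $W_{1:n}$. Put $\Xi=(h,\mu_{1:n},F_0,\dots,F_J)$. By conjugacy and self-similarity of the Dirichlet process (Ghosal and van der Vaart, 2017, Section 4.1), given $(W_{1:n},\Xi)$ the vector $(p_j)$ is Dirichlet with parameters
$$a_j=\alpha P_{0\mu}(B_j)+\#\{i:\mu_i\in B_j\}.$$
Let $\tilde f$ be obtained from $f$ by replacing $(p_j)$ with a conditionally independent copy $(\tilde p_j)$. With $\ell=\log(f/\tilde f)$, define
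$$\omega(y)^2=\int_0^{1-y}\{1\wedge|\ell(x+y)-\ell(x)|\}^2dx.$$

**Lemma 7.** *For some $c>0$, $\Pr\{f\in\mathcal Q_n,\ \tilde f\in\mathcal Q_n,\ \omega(1/J)^2<cJ/n\}\to0$.*

**Proof.** Condition on $(W_{1:n},\Xi)$. Write $p_j\propto\gamma_j$ and $\tilde p_j\propto\tilde\gamma_j$, where $\gamma_j$ and $\tilde\gamma_j$ are independent gamma variables of shape $a_j$. Put $\kappa_j=\log(\gamma_j/\tilde\gamma_j)$.

Since $\sum_ja_j=\alpha+n$, at least $J/5$ of the even indices $j\in[2,J]$ have $a_j\le4(\alpha+n)/J$. By Stirling's inequality, the density of $\log\gamma_j$ is at most
$$a_j^{a_j}e^{-a_j}/\Gamma(a_j)\le\{a_j/(2\pi)\}^{1/2}.$$
For each of these indices, $|\kappa_j-\kappa_{j-1}|\ge c'(J/n)^{1/2}$ therefore has probability at least $1/2$, if $c'$ is a small constant. These events are independent, so w.h.p. at least $J/20$ of them occur.

Now suppose that $f,\tilde f\in\mathcal Q_n$. Outside a subset of $[0,1]$ of measure $O(\epsilon_n)$, both densities exceed $\frac12\min_{[0,1]}f_0$. If $x$ is in the middle third of $B_j$, then by Lemma 6 the atoms outside $B_j$ contribute at most $\varphi_h\{1/(3J)\}\le n^{-2}$ to either density at $x$. Off the exceptional set, such an $x$ therefore satisfies
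$$\ell(x)=\log(p_j/\tilde p_j)+O(n^{-2}).$$
The normalizing constants of $(p_j)$ and $(\tilde p_j)$ cancel in differences of $\ell$. Thus $|\ell(x+1/J)-\ell(x)|\ge(c'/2)(J/n)^{1/2}$ on a subset of $[0,1-1/J]$ of measure at least $1/60-O(\epsilon_n)$. ∎

## 6 Proof of the Main Theorem

**Part (a): Merging.** We apply Theorem 2(a) with $\epsilon_n$ from Lemma 1 and $b_n=2b$. Since
$$nb^2\epsilon_n^2\lessapprox\sigma^2K^3+K/n^2\quad\text{and}\quad\sigma^2K^3\le(\log n)^{-2A},$$
we have $nb^2\epsilon_n^2\to0$ for large $A$. Lemmas 1 and 5 then give the first limit in (3).

On the event $\max_id_f(W_i)\le b$, we have $H_f(W_i)\le2b$ if $W_i\in G$, and $H_f(W_i)\le2d_{f_0}(W_i)$ otherwise. By Lemma 4, w.h.p.
$$\sum_i\{H_f^2(W_i)-4b^2\}_+\le4\sum_id_{f_0}^2(W_i)1(W_i\notin G).$$
By (8), the mean of the right side tends to zero for large $A$. This is the second limit in (3).

**Part (b): Singularity.** We apply Theorem 2(b) with the objects of Section 5.4. By continuity, $\psi$ is bounded away from zero on some interval $[u_0-2\delta,u_0+2\delta]$.

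Suppose that $x,y\in[0,1]$, $|x-y|\le\delta\sigma$ and $|W_i-\sigma u_0-x|\le\delta\sigma$. Since $f_0$ is bounded below on $[0,1]$ and $f_{0W}$ is bounded above,
$$p_{f_0}(x\mid W_i)\,p_{f_0}(y\mid W_i)\gtrsim\sigma^{-2}.$$
The density $f_{0W}$ is bounded below on compact sets, and $n\sigma\ge\sqrt n$. Chernoff's bound on a grid of $O(1/\sigma)$ intervals shows that w.h.p. every $x\in[0,1]$ has at least a constant times $n\sigma$ such indices $i$. Hence, w.h.p., the sum (4) satisfies
$$S\gtrsim\frac n\sigma\int_0^{\delta\sigma}\omega(y)^2dy. \tag{12}$$

By Minkowski's inequality, $\omega(y+y')\le\omega(y)+\omega(y')$. Put $k=\lceil1/(\delta\sigma J)\rceil$ and $y_0=1/(kJ)\le\delta\sigma$. Then $\omega(y_0)\ge\omega(1/J)/k$, and $\omega(y)+\omega(y_0-y)\ge\omega(y_0)$ for $0\le y\le y_0$. Therefore
$$\int_0^{y_0}\omega(y)^2dy\ge\frac{y_0\,\omega(y_0)^2}4\ge\frac{\omega(1/J)^2}{4k^3J}.$$
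Combine this with (12) and Lemma 7. Outside an event of vanishing probability, $f,\tilde f\in\mathcal Q_n$ implies
$$S\gtrsim(\sigma k^3)^{-1}\gtrsim\sigma^{-1}\wedge\sigma^2J^3.$$
Since $\sigma\to0$, $K\lessapprox J$ and $\sigma^2K^3\ge(\log n)^{2A}$, the right side diverges for large $A$. ∎

## 7 Rates Compatible with Merging

We now ask whether another prior, or a non-Bayesian method, could tolerate larger errors. Fix $0<L\le1/5$, and let
$$\mathcal F_L=\Big\{\varphi+u:\ u=0\text{ outside }[0,1],\ \int u=0,\ \|u\|_{C^\eta}\le L\Big\}.$$
Every member of $\mathcal F_L$ satisfies Conditions 2.

Let $Q_X$ and $Q_W$ be arbitrary Markov kernels that return a random density from $X_{1:n}$ and from $W_{1:n}$, respectively. They may depend on $n$, $\sigma$, $\psi$, $\eta$ and $L$. For a target accuracy $\xi_n$, define
$$O_n(f_0)=E_{f_0}(Q_X\wedge Q_W)\Big\{f:\int_0^1|f-f_0|\le\xi_n\Big\}.$$
This is the largest probability, over all couplings, that the two outputs are equal and accurate.

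**Theorem 3.** *Assume Conditions 1 and $n^{3/(4\eta+2)}\sigma\to\infty$. Put $\bar\sigma=\sigma\wedge n^{-1/(2\eta+2)}$ and $\xi_n^*=(\bar\sigma^2/n)^{\eta/(2\eta+4)}$.*

*(a) If $\xi_n=o(\xi_n^*)$, then for any sequences of kernels there is an $f_0\in\mathcal F_L$ with $\liminf_nO_n(f_0)=0$.*

*(b) If $\xi_n/\xi_n^*\to\infty$ and $\sigma\le n^{-1/(2\eta+2)}$, then there are kernels with $\inf_{f_0\in\mathcal F_L}O_n(f_0)\to1$.*

To see what this means for posteriors, take any sequence of priors whose error-free posteriors contract at the rate $n^{-\eta/(2\eta+1)}(\log n)^t$, in some $L_p$ norm, at every point of $\mathcal F_L$. Suppose that $\sigma\ge n^{-3/(4\eta+2)}(\log n)^A$ with $A>t(\eta+2)/\eta\ge0$. Part (a) then shows that $\limsup_n\Delta_n=1$ at some point of $\mathcal F_L$. The exponent attained by the DPMM in Theorem 1(a) is thus the best possible.

**Proof.** Put $J_0=(n/\bar\sigma^2)^{1/(2\eta+4)}$. Then $J_0\to\infty$, and
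$$\xi_n^*=J_0^{-\eta},\qquad\bar\sigma J_0\le1,\qquad\sqrt n=\bar\sigma J_0^{\eta+2},\qquad J_0=o(K). \tag{13}$$

**Part (a).** For each $L'\in(0,L)$ we construct random functions $u_n$ with $\varphi+u_n\in\mathcal F_{L'}$ such that
$$\sup_{f_1\in\mathcal F_{L-L'}}E\,O_n(f_1+u_n)\to0. \tag{14}$$
This suffices. Indeed, choose $n_1<n_2<\cdots$ so that the supremum for $L'=2^{-l}L$ and $n=n_l$ is at most $2^{-l}$. Let $f_0$ be $\varphi$ plus the sum of the corresponding perturbations, drawn independently. Conditioning on all but the $l$th gives $EO_{n_l}(f_0)\le2^{-l}$. Hence $O_{n_l}(f_0)\to0$ almost surely.

To prove (14), let $f_1\in\mathcal F_{L-L'}$ depend arbitrarily on $n$. Put $J=\lceil J_0\rceil$ and $B_j=[(j-1)/J,j/J)$.

*Step 1: Splitting the errors.* Let $s=c\bar\sigma$. For a small constant $c$ we have $sJ\le1/8$. By continuity of translation in $L_1$, we may also assume that $\psi_\sigma(\cdot-s)\wedge\psi_\sigma(\cdot+s)$ has integral at least $1/2$. Its normalization $q$ then satisfies $\{q(\cdot-s)+q(\cdot+s)\}/4\le\psi_\sigma$.

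We may therefore write $\sigma U_i=V_i+sZ_i$, where $Z_i$ takes the values $-1,0,1$ with probabilities $1/4,1/2,1/4$, and the law of $V_i$ given $Z_i$ depends only on $|Z_i|$. Put $M_i=X_i+sZ_i$, so that $W_i=M_i+V_i$.

*Step 2: The perturbation.* Fix a nonzero smooth function $\zeta$ supported in $[1/4,3/4]$, and define
$$\zeta_j(x)=\sqrt J\,\zeta(Jx-j+1),\qquad\chi_j(x)=\frac{\zeta_j(x+s)-\zeta_j(x-s)}{4\nu}.$$
Here $\nu\simeq sJ$ is chosen so that $\|\chi_j\|_2=1$. Each $\chi_j$ is supported in $B_j$, integrates to zero, and satisfies $\|\chi_j^{(k)}\|_\infty\lesssim J^{k+1/2}$ for each fixed $k$.

Let $\theta_1,\dots,\theta_J$ be independent, with density $\pi(t)\propto(1-t^2/\tau^2)^4$ on $[-\tau,\tau]$, where $\tau=c'J^{-\eta-1/2}$. Put $u_n=\sum_j\theta_j\chi_j$ and $f_\theta=f_1+u_n$. For small $c'$ we have $\|u_n\|_{C^\eta}\le L'$. The $f_\theta$ are uniformly Lipschitz, and are bounded above and away from zero on $[0,1]$.

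Given $\theta$ and all the $(M_i,|Z_i|,V_i)$, the $Z_i$ are independent with means $|Z_i|m_\theta(M_i)$, where
$$m_\theta(x)=\frac{f_\theta(x-s)-f_\theta(x+s)}{f_\theta(x-s)+f_\theta(x+s)}.$$
On the support of each $\zeta_j$, $|m_\theta|\lesssim s$.

*Step 3: A test statistic.* Let $P$ and $P'$ be the joint laws of $\theta$, the variables of Step 1 under $f_\theta$, and an output $f$ drawn from $Q_X$ or from $Q_W$, respectively. Let $\mathcal A=\{\int_0^1|f-f_\theta|\le\xi_n\}$. Then $EO_n(f_\theta)=(P\wedge P')(\mathcal A)$.

Let $\theta_j^*$ be $\int(f-f_1)\chi_j$, truncated to $[-\tau,\tau]$. On $\mathcal A$, in Euclidean norm,
$$\|\theta^*-\theta\|^2\le2\tau\sum_j|\theta_j^*-\theta_j|\lesssim\tau\sqrt J\,\xi_n=o(J^{-2\eta}).$$
By (13) we can choose $d=o(J^{-\eta})$ such that $\|\theta^*-\theta\|\le d$ on $\mathcal A$ and $J/n=o(d^2)$. Again by (13),
$$d\sqrt n\lesssim d\sqrt n/\nu=o(J),\qquad d\sqrt J/\tau=o(J). \tag{15}$$
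Define
$$\mathcal T=\sum_{j=1}^J(\theta_j^*-\theta_j)\sum_{i=1}^n\frac{\zeta_j(M_i)\{Z_i-|Z_i|m_\theta(M_i)\}}{\nu f_1(j/J)}.$$
We show that, on $\mathcal A$, $\mathcal T/J$ tends in probability to 0 under $P'$ and to 1 under $P$. This gives (14), since
$$(P\wedge P')(\mathcal A)\le P(\mathcal A,\ \mathcal T\le J/2)+P'(\mathcal A,\ \mathcal T>J/2).$$

*Step 4: The output is drawn from $Q_W$.* Let $N_j=\#\{i:X_i\in B_j\}$. By Chernoff's bound, $J\max_jN_j\lesssim n$ w.h.p. Note that $\zeta_j(M_i)\ne0$ implies $X_i\in B_j$.

Under $P'$, condition on $\theta$, on $f$ and on all the $(M_i,|Z_i|,V_i)$. The last variables determine $W_{1:n}$, so $f$ carries no further information about the $Z_i$. Thus $\mathcal T$ has conditional mean zero, and its conditional variance is at most a constant times
$$\nu^{-2}\|\theta^*-\theta\|^2J\max_jN_j. \tag{16}$$
By (15), this is $o_p(J^2)$ on $\mathcal A$.

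*Step 5: The output is drawn from $Q_X$.* Under $P$, condition on $(\theta,X_{1:n},f)$. The $Z_i$ keep their unconditional law, and (16) again bounds the conditional variance. The conditional mean is $\sum_j(\theta^*_j-\theta_j)\sum_iy_j(X_i)$, where
$$y_j(x)=\frac1{f_1(j/J)}\Big\{\chi_j(x)-\frac{(\zeta_jm_\theta)(x+s)+(\zeta_jm_\theta)(x-s)}{4\nu}\Big\}.$$
Both $y_j$ and $\chi_j/f_\theta$ have mean zero under $f_\theta$. By Step 2, $|y_j-\chi_j/f_\theta|\lesssim J^{-1/2}1_{B_j}$. The scores $Y_j=\sum_i(\chi_j/f_\theta)(X_i)$ therefore satisfy
$$E\sum_j\Big\{\sum_iy_j(X_i)-Y_j\Big\}^2\lesssim n/J.$$
By (15) and the Cauchy–Schwarz inequality, $\mathcal T=\langle\theta^*-\theta,Y\rangle+o_p(J)$ on $\mathcal A$.

Let $\bar\theta_j=n^{-1}\sum_i\chi_j(X_i)-\int f_1\chi_j$. Then $\langle\bar\theta-\theta,Y\rangle=n^{-1}\sum_{i,i'}k(X_i,X_{i'})$, with
$$k(x,y)=\sum_j\Big\{\chi_j(x)-\int f_\theta\chi_j\Big\}\frac{\chi_j(y)}{f_\theta(y)}.$$
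Given $\theta$, this kernel is centered in each argument. It satisfies $Ek(X_1,X_1)=J$, $|k(x,x)|\lesssim J$ and $Ek^2(X_1,X_2)\lesssim J$. So $\langle\bar\theta-\theta,Y\rangle$ has mean $J$ and variance $O(J^2/n+J)$, and it equals $J+o_p(J)$.

It remains to bound $\langle\theta^*-\bar\theta,Y\rangle$. Since $E\|\bar\theta-\theta\|^2\lesssim J/n=o(d^2)$, on $\mathcal A$ we may replace $\theta^*-\bar\theta$ by
$$v=(\theta^*-\bar\theta)\,1(\|\theta^*-\bar\theta\|\le2d),$$
which is a function of $(X_{1:n},f)$.

Given $(X_{1:n},f)$, the $\theta_j$ are independent, with densities proportional to $\pi(\theta_j)\prod_{i:X_i\in B_j}f_\theta(X_i)$. The logarithmic derivative of the $j$th density is $Y_j+R(\theta_j)$, where $R=\pi'/\pi$. Integration by parts shows that it has conditional mean zero and conditional variance at most $CJN_j+E\{-R'(\theta_j)\mid X_{1:n}\}$.

Now $-R'\ge0$ and $E\{-R'(\theta_j)\}=ER^2(\theta_j)\lesssim\tau^{-2}$. Consequently
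$$\sum_jv_j\{Y_j+R(\theta_j)\}=O_p(d\sqrt n+d\sqrt J/\tau),\qquad\sum_jv_jR(\theta_j)=O_p(d\sqrt J/\tau).$$
By (15), $\langle v,Y\rangle=o_p(J)$. This proves part (a).

**Part (b).** Let $J=\lfloor cJ_0\rfloor$, with $c$ small, and put $t_k=2\pi k$. For $1\le k\le J$, estimate the Fourier coefficient $\widehat u(t_k)$ of $u=f_0-\varphi$ by
$$u_k^X=\frac1n\sum_{l=1}^ne^{it_kX_l}-\widehat\varphi(t_k)\quad\text{or}\quad u_k^W=\frac1n\sum_{l=1}^n\frac{e^{it_kW_l}}{\widehat\psi(\sigma t_k)}-\widehat\varphi(t_k).$$
Since $\sigma J\le c$ and $U_1$ has finite variance,
$$\sum_{k\le J}E|u_k^X-u_k^W|^2=\frac1n\sum_{k\le J}\{|\widehat\psi(\sigma t_k)|^{-2}-1\}\lesssim\frac{\sigma^2J^3}n\simeq J^{-2\eta-1}.$$
Choose $a_n\to\infty$ with $a_nJ^{-\eta}=o(\xi_n)$. Add independent centered Normal noise of standard deviation $a_nJ^{-\eta-1/2}$ to the real and imaginary parts of each coefficient. The expected total variation distance between the two resulting Normal laws is $O(1/a_n)$.

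From the noisy coefficients $u_k$ form $\varphi(x)+2\cdot1_{[0,1]}(x)\,\mathrm{Re}\sum_{k\le J}u_ke^{-it_kx}$. By Jackson's theorem and (13), its mean squared $L_2$ error is
$$O(J^{-2\eta}+J/n+a_n^2J^{-2\eta})=o(\xi_n^2),$$
uniformly on $\mathcal F_L$. The error is supported in $[0,1]$. Output the normalized positive part of this function, which at most doubles the $L_1$ error. ∎

## 8 Discussion

Two levels of measurement error matter in Bayesian deconvolution. The error-free convergence rate becomes attainable at $\sigma\approx n^{-1/(2\eta+1)}$. The error-free DPMM posterior is recovered only at the smaller level $\sigma\approx n^{-3/(4\eta+2)}$. The DPMM reaches this level without knowledge of $\eta$, and no prior with nearly minimax rates improves on its exponent. Whether the errors are supersmooth or ordinary smooth plays no role at this scale.

Theorem 1 leaves a logarithmic window undecided. Closing it would require finer control of the posterior of $h$ than Lemma 1 provides. We have not determined the threshold for the conjugate inverse-gamma prior on $h^2$, for which the known contraction rate is slower. The cases of $\eta\le1$ and of heavy-tailed errors, such as Cauchy errors, also remain open.

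## Appendix: Proof of Theorem 2

Put $L_f=\prod_ip_f(X_i\mid W_i)/p_{f_0}(X_i\mid W_i)$ and $\bar L=\int L_f\,d\Pi_W(f)$. As a function of $f$, $L_f$ is proportional to $\prod_if(X_i)/f_W(W_i)$. Hence
$$d\Pi_X/d\Pi_W=L_f/\bar L. \tag{A.1}$$
Given $W_{1:n}$, the $X_i$ are independent with densities $p_{f_0}(\cdot\mid W_i)$.

**Part (a).** By (A.1),
$$2\|\Pi_X-\Pi_W\|_{TV}\le|1-\bar L|+\int|L_f-1|\,d\Pi_W\le2\int|L_f-1|\,d\Pi_W.$$
The quantity $E(|L_f-1|\mid W_{1:n})$ is the $L_1$ distance between two product densities. It is at most $2[1\wedge\{\sum_iH_f^2(W_i)\}^{1/2}]$. It therefore suffices to show that $\sum_iH_f^2(W_i)\to0$ in probability for a draw from $\Pi_W$. By the second limit in (3), we may replace $H_f^2$ by $H_f^2\wedge b_n^2$.

Fix $\delta>0$, and let $\mathcal B_n=\{f:n\int f_W(H_f^2\wedge b_n^2)\le\delta/4\}$. A draw from $\Pi_W$ lies in $\mathcal B_n$ w.h.p., by the first limit in (3). For $f\in\mathcal B_n$, the inequality $e^x\le1+(e-1)x$ on $[0,1]$ and Markov's inequality give
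$$\Pr\nolimits_{f_W}\Big\{\sum_i\{H_f^2(W_i)\wedge b_n^2\}>\delta\Big\}\le\exp\Big\{\frac{(e-1)\delta/4-\delta}{b_n^2}\Big\}\le e^{-\delta/(2b_n^2)}.$$
By Bayes' formula and Fubini's theorem,
$$E_{f_0}\Big[1(D_W\ge e^{-n\epsilon_n^2})\,\Pi_W\Big\{f\in\mathcal B_n:\sum_i\{H_f^2(W_i)\wedge b_n^2\}>\delta\Big\}\Big]\le e^{n\epsilon_n^2-\delta/(2b_n^2)}\to0.$$

**Part (b).** By (A.1), $1-\|\Pi_X-\Pi_W\|_{TV}=\int\{1\wedge(L_f/\bar L)\}\,d\Pi_W$. Fix $M\ge1$. The set $\mathcal Q_n^c$ contributes at most $\Pi_X(\mathcal Q_n^c)$ to this integral. The set $\{L_f/\bar L<e^{-M}\}$ contributes at most $e^{-M}$. So does $\{L_f/\bar L>e^M\}$, by Markov's inequality. Thus
$$1-\Delta_n\le o(1)+2e^{-M}+\Pr\{f\in\mathcal Q_n,\ |\log(L_f/\bar L)|\le M\}. \tag{A.2}$$
Given $(X_{1:n},W_{1:n},\Xi)$, the draws $f$ and $\tilde f$ are independent and identically distributed. By Jensen's inequality, the square of the last probability in (A.2) is at most
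$$\Pr\{f\in\mathcal Q_n,\ \tilde f\in\mathcal Q_n,\ |\log(L_f/L_{\tilde f})|\le2M\}. \tag{A.3}$$

We use the following inequality of Esseen (1968). If $Y_1,\dots,Y_n$ are independent, $Y_i'$ is an independent copy of $Y_i$, and $I$ is an interval of length $\lambda\ge1$, then
$$\Pr\Big(\sum_iY_i\in I\Big)\le C\lambda\Big\{\sum_iE(1\wedge|Y_i-Y_i'|)^2\Big\}^{-1/2},$$
with $C$ absolute.

Given $(W_{1:n},f,\tilde f)$, the variable $\log(L_f/L_{\tilde f})$ is a constant plus $\sum_i\ell(X_i)$, and the $X_i$ still have the independent laws $p_{f_0}(\cdot\mid W_i)$. Its conditional probability of lying in $[-2M,2M]$ is therefore at most $1\wedge4CMS^{-1/2}$. The hypothesis on $S$ now shows that (A.3) tends to zero. Letting $n\to\infty$ and then $M\to\infty$ in (A.2) gives $\Delta_n\to1$. ∎
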